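# TRACING EULER TOURS: EDGE PAIRINGS, NEXT-NODE LISTS AND COMPARATOR CIRCUITS

Claude

*Autonomous unpublished manuscript*

An Euler tour can be specified by an edge pairing, by next-node lists, or by the rule which Edmonds and Johnson give for mixed graphs. Deciding which of two edges the tour uses first is shown to be complete for logarithmic space in the first case, for the comparator circuit class CC in the second, and for polynomial time in the third. All three results hold at bounded degree. When degrees are unrestricted, a deterministic program which reads only the next-node lists and prints the $m$ steps of the tour in order needs time $T$ and space $S$ with $TS=\Omega(m^2)$. A machine characterization of CC and the inclusion BPL $\subseteq$ CC are also obtained.

## 1. Introduction

An Euler tour can be determined without being written down. In their paper on the Chinese postman problem, Edmonds and Johnson [9] describe three ways of doing this, each by information stored at the nodes. They remark of the first two that a conversion between them "requires actually tracing out the tour". The third lets their algorithm stop earlier, before every edge has been given a direction.

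We ask how much work each description leaves undone. Finding some Euler tour can be done quickly in parallel [5]. We shall see that recovering the particular tour specified is a different matter. The three descriptions correspond exactly to the three classes

$$\mathrm{L}\subseteq\mathrm{CC}\subseteq\mathrm{P}.$$

The middle class, introduced by Mayr and Subramanian [14], has versions of stable marriage and of greedy maximal matching among its complete problems. It contains NL, and it is conjectured to be incomparable with the parallel class NC [8].

The remark of Edmonds and Johnson thus has a different status in its two directions. An edge pairing can be converted to next-node lists in NC. The reverse conversion is in NC if and only if all of CC is. This reverse conversion is the bijection by which van Aardenne-Ehrenfest and de Bruijn [1] counted Euler tours. It is also the step that would be needed to turn the parallel sampling of arborescences [3] directly into the sampling of tours.

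The closest earlier results concern other moving particles. Moore and Machta [15] related internal diffusion-limited aggregation to CC. Aaronson [2] proved CC-completeness for balls falling through an acyclic network of toggles, and Manuell [13] used the same connection to give lower bounds for the problem ARRIVAL. The idea that a node with two exits acts as a comparator belongs to this line of work. Here it is applied to a single walk in a graph with cycles and arbitrary lists. Our P-completeness theorem is an analogue, for walks which avoid used edges, of a theorem of Anderson and Mayr [4] on greedy paths which avoid used nodes.

The scope of the paper is limited to the Euler tour part of [9]. We obtain nothing new about its polyhedral or optimization problems, and we do not separate any complexity classes.

Section 2 states the classification, and Sections 3 and 4 prove it. Section 5 gives a lower bound which needs no unproved assumption. Section 6 draws two consequences for the class CC.

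## 2. Three descriptions of a tour

Graphs are finite and may have parallel edges. Every tour starts and ends at a given node $r$, and $m$ denotes the number of edges.

An *edge pairing* gives the first edge of the tour and, for every edge but the last, the edge which follows it.

*Next-node lists* give a direction to every edge and, at every node $v$, an ordered list of the edges directed away from $v$. Each entry names an edge and its head. On its $j$-th visit to $v$ the tour leaves by the $j$-th edge of the list, the start counting as a visit to $r$. (We write the lists in order of use, which reverses the indexing of [9].) Such lists describe an Euler tour exactly when every node has as many entering as leaving edges and the last edges of the lists, at the nodes other than $r$, form a spanning tree directed toward $r$ [1; 9, Theorem 5.1].

A *mixed rule* is defined on a graph with both directed and undirected edges. The directed edges carry next-node lists satisfying the two conditions just stated, on the whole node set. Every node meets an even number of undirected edges, and these are given in some order at that node. The tour leaves a node by the first unused undirected edge, if there is one, and otherwise by the first unused edge of its list. This always produces an Euler tour [9, Section 6].

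In each case one can check in logarithmic space that the data describe an Euler tour. The *order problem* is to decide, given a description and two distinct edges $e$ and $f$, whether the tour uses $e$ before $f$.

A *comparator* is a gate with two inputs $x,y$ and two outputs $x\vee y$ and $x\wedge y$. A *comparator circuit* is an acyclic circuit of such gates, listed in topological order, in which every circuit input and every gate output feeds at most one gate input. The wires which feed no gate are the outputs of the circuit. There are as many outputs as inputs. The class CC consists of the languages reducible in logarithmic space to the following problem: given a comparator circuit, values for its inputs and one of its outputs, decide whether that output has value 1 [8, 14].

**Theorem 2.1.**

(i) *For edge pairings, the order problem is* L-*complete under first-order reductions, even when the graph is a cycle.*

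(ii) *For next-node lists, it is* CC-*complete under logarithmic-space reductions, even when every node has degree at most four.*

(iii) *For mixed rules, it is* P-*complete under logarithmic-space reductions, even when every node has degree at most six. So is the problem of deciding in which direction a given undirected edge is traversed.*

**Corollary 2.2.** *An edge pairing can be converted to the next-node lists of the same tour in logarithmic space, and hence in* NC. *The reverse conversion can be done in* NC *if and only if* CC $\subseteq$ NC, *and in logarithmic space if and only if* CC = L. *A mixed rule can be converted to next-node lists in* NC *if and only if* P = NC.

**Proof of Theorem 2.1(i).** To follow an edge pairing, one need only remember the current edge and node. For hardness, it is L-complete under first-order reductions to decide which of two nodes comes first on a directed path given by its successor relation [10]. Close the path to a cycle through a new node $r$, and compare the edges leaving the two nodes. ∎

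**Proof of Corollary 2.2, assuming the theorem.** To print the list of $v$, follow the pairing once and print each edge which leaves $v$.

Suppose that lists can be converted to pairings in NC, or in logarithmic space. By (i), the order problem for lists is then in the same class, and by (ii) so is all of CC. Conversely, the answers to the order problem for all pairs of edges give the position of each edge by counting, and the positions give the pairing.

Finally, next-node lists display the direction of every edge, and they can be obtained from a mixed rule in polynomial time. The last assertion therefore follows from (iii). ∎

## 3. Next-node lists and comparators

It is convenient to drop the requirement that the lists describe an Euler tour. A *list network* is a directed graph with a starting node $r$ and an ordered list of the leaving edges at each node. Its *walk* begins at $r$, always leaves by the first unused edge of the current list, and stops at a node whose list is exhausted.

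A *sorter* is a comparator circuit whose $j$-th output is 1 exactly when at least $j$ of its inputs are 1. Bubble sort gives a sorter with $k$ inputs and $k(k-1)/2$ gates, which can be written down in logarithmic space.

Two lemmas relate these objects, one in each direction.

**Lemma 3.1.** *The problem of deciding whether the walk of a list network uses a given edge is in* CC.

**Lemma 3.2.** *Regard each gate of a comparator circuit as a node whose list consists of its* $\vee$-*output followed by its* $\wedge$-*output. Let walkers enter one after another through distinct inputs, each leaving every gate by the first wire not yet used by anyone. Then every walker reaches an output. After each has done so, the used wires are exactly those with value* 1 *when the inputs entered so far are set to* 1 *and the others to* 0.

**Proof of Lemma 3.1.** For a set $X$ of edges and a node $v$, let $a_v(X)$ be the number of edges of $X$ entering $v$, increased by one if $v=r$. Let $\Phi(X)$ consist of the first $a_v(X)$ edges of the list of each node $v$, or of the whole list if it is shorter.

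Let $W_t$ be the set of the first $t$ edges of the walk, or of all its edges if it has fewer. The number of visits to $v$ up to time $t$ is $a_v(W_t)$. Each visit is followed by a departure along the next edge of the list, unless the list is exhausted. Hence

$$\Phi(W_t)=W_{t+1},\qquad t\ge 0. \tag{3.1}$$

The walk repeats no edge, so its edge set is $\Phi^m(\emptyset)$.

Now represent $X$ by one bit for each edge. At every node $v$, feed the bits of the entering edges to a sorter. Add a constant input 1 if $v=r$, and enough constant inputs 0 to make the sorter at least as wide as the list of $v$ is long. Its $j$-th output is then the bit of $\Phi(X)$ for the $j$-th edge of that list.

Every edge has only one head, so no bit is needed twice. Thus $\Phi$ is computed by a comparator circuit. Placing $m$ copies in series, with all edge bits initially 0, gives a comparator circuit for $\Phi^m(\emptyset)$. The construction takes logarithmic space. ∎

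**Proof of Lemma 3.2.** No wire is used twice, so a gate is entered at most twice and always has an exit available. Since the circuit is acyclic, each walker reaches an output. At that moment, the first exit of a gate has been used exactly when at least one of its entrances has been, and the second exactly when both have been. The assertion follows by induction along the topological order. ∎

In particular, the $j$-th walker to enter a sorter leaves by its $j$-th output, whichever inputs are used.

**Proof of Theorem 2.1(ii).** Given next-node lists and edges $e,f$, redirect $f$ to a new node with an empty list. The walk of the resulting network follows the tour through $f$ and then stops. It uses $e$ exactly when $e$ precedes $f$, so Lemma 3.1 puts the order problem in CC.

For hardness, let $C$ be a comparator circuit with given input values and a designated output $e$. Add to $C$ a wire $f$ which meets no gate, and so is both an input and an output. Number the inputs $p_1,\dots,p_k$, putting those with value 1 first, then $f$, then those with value 0. Form a list network as follows.

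*Step* 1. Join the $k$ outputs of $C$ to the $k$ inputs of a sorter.

*Step* 2. For $j<k$, join output $j$ of the sorter to $p_{j+1}$.

*Step* 3. Join output $k$ of the sorter to a new node $r$, and join $r$ to $p_1$.

The gates have the lists of Lemma 3.2. Each junction of two wires is a node with one entering and one leaving edge. Every degree is therefore two or four.

By Lemma 3.2, the walk passes $k$ times through $C$ and the sorter, entering by $p_1,\dots,p_k$ in this order, and then returns to $r$. When all inputs are 1, all wires are 1. Hence every edge has been used, and the lists describe an Euler tour.

Just before $f$ is traversed, the inputs entered are those whose given value is 1. By Lemma 3.2 again, $e$ has been used at that moment exactly when its value is 1. ∎

## 4. The mixed rule

Equation (3.1) holds because the exits used at a node depend only on the number of arrivals. With undirected edges this fails, since an arrival also removes a possible exit. We use this to store a bit.

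A *flag* consists of two nodes $u,v$ joined by an undirected edge $h$. Each meets three further undirected edges, and the orders are

$$u:\ (h,\ \mathit{no},\ \mathit{spare},\ \mathit{set}),\qquad v:\ (h,\ \mathit{done},\ \mathit{yes},\ \mathit{ask}).$$

Taking the first unused edge at each node gives the following behaviour.

(a) A walk entering an untouched flag by *set* crosses $h$ from $u$ to $v$ and leaves by *done*. We then call the flag *raised*.

(b) A walk entering a raised flag by *ask* leaves by *yes*.

(c) A walk entering an untouched flag by *ask* crosses $h$ from $v$ to $u$ and leaves by *no*.

A *merge* is a single node with four undirected edges in the order $(\mathit{out},\mathit{spare},\mathit{in}_1,\mathit{in}_2)$. A walk entering an untouched merge by $\mathit{in}_1$ or $\mathit{in}_2$ leaves by *out*.

**Proof of Theorem 2.1(iii).** Both problems are in P, since the tour can be traced. For hardness we use the P-complete problem of evaluating a Boolean circuit made of constants and two-input NOR gates, listed in topological order, with unrestricted fan-out [11].

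Take one flag for each input of each gate, and a *final flag* fed by the output of the circuit. For each gate or constant $g$, connect in series the flags which $g$ feeds, identifying the edge *done* of one with the edge *set* of the next. Call this the *chain* of $g$. An empty chain is a single edge. By (a), a passage through an untouched chain raises all its flags.

We next form for each $g$ a *block* with one entrance and one exit.

(A) If $g$ is the constant 1, its block is its chain.

(B) If $g$ is the constant 0, its block is a single new edge. The two end edges of its chain are declared spare, or the chain is discarded if it is empty.

(C) Suppose $g$ is a NOR gate whose inputs have flags $\alpha$ and $\beta$. The entrance is the edge *ask* of $\alpha$. The edge *no* of $\alpha$ is the edge *ask* of $\beta$, and the edge *no* of $\beta$ enters the chain of $g$. The two edges *yes* and the end of the chain are brought together by two merges. The edge *out* of the second merge is the exit.

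Starting from a new node $r$, connect the blocks in topological order. The last exit is the edge *ask* of the final flag. The edges *yes* and *no* of that flag go to a merge, whose edge *out* returns to $r$. At $r$, the edge into the first block is ordered first.

The spare edges still have one free end each. Take a second copy of the whole construction, and identify each spare edge with its twin, so that it joins corresponding nodes of the two copies. Every node now meets four undirected edges, except that $r$ and its twin meet two. Finally, add a directed cycle through all the nodes. Its edges, other than the edge $f$ leaving $r$, form a spanning tree directed toward $r$. We have obtained, in logarithmic space, a mixed rule with degrees at most six.

We claim that the tour begins by passing through the blocks of the first copy in order, and that it traverses the chain of $g$ during this passage exactly when $g$ has value 1. This is clear for constants. When the block of a gate is reached, induction shows that each of its two input flags is raised if that input is 1 and untouched otherwise. Its merges and its chain are untouched. By (b) and (c), the chain is entered exactly when both inputs are 0. In every case the walk reaches the exit, entering each merge at most once. This proves the claim.

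The walk then asks the final flag and returns to $r$. Only now does it use a directed edge, namely $f$. Hence the edge *yes* of the final flag precedes $f$ exactly when the circuit has value 1. The edge $h$ of that flag is traversed from $u$ to $v$ if the value is 1, and from $v$ to $u$ otherwise. ∎

## 5. Time and space

An edge pairing can be followed in $O(m)$ steps with $O(\log m)$ bits of memory. Next-node lists can be followed in $O(m)$ steps by keeping a counter at each node, which takes $O(m)$ bits in all. We show that, in linear time, this much memory is necessary.

Our model is the deterministic branching program of Borodin and Cook [7]. A program with *space* $S\ge1$ has at most $2^S$ states, which include all its control information. In one step it may read one list entry, chosen by its state, print one node, and pass to a new state. The output cannot be read back. The lists are the only input; in particular, no table of the edges entering a node is supplied. We use the method of [7], on a problem related to the unique elements problem of Beame [6].

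**Theorem 5.1.** *Let $m$ be a multiple of* 600. *Suppose that a deterministic program with space $S$ and worst-case time $T$ prints, in order, the nodes of every $m$-edge Euler tour given by next-node lists, with no bound on degrees. Then $TS=\Omega(m^2)$.*

Put $n=m/6$. Let $w=w_1\cdots w_{2n}$ be a word in which each of $n$ letters occurs exactly twice. The nodes of our graph are the letters and three further nodes $r,a,b$. The list of $r$ leads to $w_1,\dots,w_{2n}$. The list of every letter leads first to $a$ and then to $b$. The lists of $a$ and $b$ each lead $n$ times to $r$. Only the list of $r$ depends on $w$.

These lists describe the Euler tour

$$r,\ w_1,\ c_1,\ r,\ w_2,\ c_2,\ \dots,\ r,\ w_{2n},\ c_{2n},\ r,$$

where $c_i=a$ if position $i$ holds the first occurrence of its letter, and $c_i=b$ otherwise. Call two positions *partners* if they hold the same letter. From now on, $w$ is chosen uniformly at random.

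**Lemma 5.2.** *Let $I$ be a set of $k\le n/50$ positions in $\{n/2+1,\dots,3n/2\}$. A decision tree which reads at most $n/50$ positions of $w$ gives all the values $c_i$, $i\in I$, correctly with probability at most $2\cdot2^{-k/7}$.*

**Proof.** Let the tree first read all of $I$, and let it never read a position twice. It then makes at most $n/25$ reads. Call a position *open* if it has been read and its partner has not. Conditionally on everything read so far, the partners of the open positions form a uniformly random injection into the unread positions.

Let $X$ be the number of reads which find the partner of an open position of $I$. There are always at least $n$ unread positions, so each read does this with conditional probability at most $k/n$. Thus $X$ is dominated by a binomial variable of mean $k/25$, and the Chernoff bound gives

$$\Pr(X\ge k/4)\le(4e/25)^{k/4}\le2^{-k/4}. \tag{5.1}$$

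If $X<k/4$, more than $k/2$ positions of $I$ are open at the end. For each of them, the answer of the tree asserts on which side the partner lies. Reveal these partners one at a time. At every stage at least $2n-n/25-n/50$ positions are available, and at most $3n/2$ of them lie on the asserted side. So each assertion is correct with conditional probability at most $4/5$.

Together with (5.1), this bounds the probability of success by

$$2^{-k/4}+(4/5)^{k/2}\le2\cdot2^{-k/7}.\qquad∎$$

**Proof of Theorem 5.1.** We may take $S$ to be an integer. Let $k=7(S+2)$. If $k>n/50$, the result follows from $T\ge m$.

Otherwise choose $\lfloor n/k\rfloor$ disjoint intervals of $k$ positions in $\{n/2+1,\dots,3n/2\}$. The *phase* of an interval $I$ is the part of the computation which prints the $3k$ nodes $w_i,c_i,r$ for $i\in I$. It begins just after the preceding node has been printed. Different phases do not overlap.

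Each state of the program defines a decision tree. Run the program from that state, allowing at most $n/50$ reads of $w$, and take the values $c_i$ from the first $3k$ nodes printed. If it does not print that many, let the answer be arbitrary.

If the phase of $I$ makes at most $n/50$ reads, then one of these trees is correct on $w$. By Lemma 5.2, this has probability at most

$$2^S\cdot2\cdot2^{-k/7}=\tfrac12 .$$

The expected length of each phase is therefore at least $n/100$. Summing over the intervals gives

$$T\ge\lfloor n/k\rfloor\,\frac n{100}=\Omega(n^2/S).\qquad∎$$

## 6. The class CC

The configurations of a machine with logarithmic space form a graph of polynomial size. Section 3 can be applied to walks in this graph.

A *recollecting machine* is a deterministic Turing machine with logarithmic work space which, before each step, is told whether its present configuration has occurred earlier in the computation. A configuration consists of the state, the head positions and the contents of the work tape. The machine is required to halt on every input.

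As usual, BPL is the class of languages decided by probabilistic machines in logarithmic space and polynomial time with error at most $1/3$.

**Theorem 6.1.** *A language is in* CC *if and only if it is decided by a recollecting machine.*

**Theorem 6.2.** BPL $\subseteq$ CC.

**Proof of Theorem 6.1.** Suppose that a recollecting machine has $N$ possible configurations on a given input. It cannot make more than $N$ consecutive steps from configurations already seen. Otherwise one of them would recur within that stretch, and the machine would loop forever. Hence it halts within $N(N+1)$ steps.

Give each non-halting configuration a list of $N(N+1)$ edges. The first leads to its successor when it is new, and all the others lead to its successor when it has been seen. Give each accepting configuration an edge to a new node $z$, and give $z$ a single edge $e$ to a node with an empty list. Rejecting configurations have empty lists. The walk from the initial configuration uses $e$ exactly when the machine accepts. The network can be constructed in logarithmic space, so Lemma 3.1 applies.

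Conversely, by Theorem 2.1(ii), a language in CC reduces in logarithmic space to an order problem in which every list has at most two edges. A recollecting machine can follow that tour, recomputing bits of the instance when they are needed. On each arrival at a node $v$, it passes once through a special configuration depending only on $v$. In this configuration the state is reserved for the purpose, the heads are at the left, and the work tape holds only the name of $v$. The answer received there tells it whether to take the first or the second edge. All other answers are ignored. It accepts on taking $e$ and rejects on taking $f$. ∎

**Proof of Theorem 6.2.** We use the familiar approximation of a random walk by alternating exits; see [12]. Add a clock to the probabilistic machine, so that its $N$ configurations form an acyclic graph. Let each non-halting configuration $v$ have two equally likely successors $v_0,v_1$, possibly equal. Let $p(v)$ be the probability of acceptance from $v$, and let $s$ be the initial configuration.

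Form a list network on the configurations and two new nodes $r,z$, with every list of length $6N$. The list of a non-halting configuration $v$ leads alternately to $v_0$ and $v_1$. The edges from an accepting configuration lead to $z$. Those from a rejecting configuration, and those from $z$, lead to $r$. Those from $r$ lead to $s$.

The walk makes exactly $6N$ trips from $r$ back to $r$, since a trip visits every other node at most once. Suppose that $A$ of the trips pass through $z$, and that $v$ is visited $d_v$ times. Adding the changes in $p$ along all the trips gives

$$A-6N\,p(s)=\sum_v\Bigl(\lceil d_v/2\rceil\,p(v_0)+\lfloor d_v/2\rfloor\,p(v_1)-d_v\,p(v)\Bigr), \tag{6.1}$$

where the sum is over the non-halting configurations. Since $p(v)=\tfrac12(p(v_0)+p(v_1))$, each term has absolute value at most $\tfrac12$.

Thus $A>3N$ if $p(s)\ge2/3$, and $A<3N$ if $p(s)\le1/3$. The input is therefore in the language exactly when the walk uses edge number $3N$ of the list of $z$. Lemma 3.1 completes the proof. ∎

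In particular, a logarithmic-space conversion of next-node lists to edge pairings would give L = NL = BPL.

Two questions remain. The lower bound of Section 5 uses a node of large degree, and it fails on our examples if the entering edges can be looked up. We do not know whether it holds without these features. We also do not know the complexity of the order problem for next-node lists on planar graphs of bounded degree.

## References

[1] T. van Aardenne-Ehrenfest and N.G. de Bruijn, "Circuits and trees in oriented linear graphs", *Simon Stevin* 28 (1951) 203–217.

[2] S. Aaronson, "The power of the Digi-Comp II", *Shtetl-Optimized* (weblog, 2014).

[3] N. Anari, N. Hu, A. Saberi and A. Schild, "Sampling arborescences in parallel", in: *Innovations in Theoretical Computer Science* (2021).

[4] R. Anderson and E.W. Mayr, "Parallelism and the maximal path problem", *Information Processing Letters* 24 (1987) 121–126.

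[5] M. Atallah and U. Vishkin, "Finding Euler tours in parallel", *Journal of Computer and System Sciences* 29 (1984) 330–337.

[6] P. Beame, "A general sequential time-space tradeoff for finding unique elements", *SIAM Journal on Computing* 20 (1991) 270–277.

[7] A. Borodin and S.A. Cook, "A time-space tradeoff for sorting on a general sequential model of computation", *SIAM Journal on Computing* 11 (1982) 287–297.

[8] S.A. Cook, Y. Filmus and D.T.M. Lê, "The complexity of the comparator circuit value problem", *ACM Transactions on Computation Theory* 6 (2014), Article 15.

[9] J. Edmonds and E.L. Johnson, "Matching, Euler tours and the Chinese postman", *Mathematical Programming* 5 (1973) 88–124.

[10] K. Etessami, "Counting quantifiers, successor relations, and logarithmic space", *Journal of Computer and System Sciences* 54 (1997) 400–411.

[11] R. Greenlaw, H.J. Hoover and W.L. Ruzzo, *Limits to parallel computation: P-completeness theory* (Oxford University Press, New York, 1995).

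[12] A.E. Holroyd and J. Propp, "Rotor walks and Markov chains", in: *Algorithmic probability and combinatorics*, Contemporary Mathematics 520 (American Mathematical Society, Providence, R.I., 2010) 105–126.

[13] G. Manuell, "A simple lower bound for ARRIVAL", preprint (2021).

[14] E.W. Mayr and A. Subramanian, "The complexity of circuit value and network stability", *Journal of Computer and System Sciences* 44 (1992) 302–323.

[15] C. Moore and J. Machta, "Internal diffusion-limited aggregation: parallel algorithms and complexity", *Journal of Statistical Physics* 99 (2000) 661–690.
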